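\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lm}{\overline{L}_{min}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{On the Goldstone correction to random matching problems with communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parisi and Rati\'eville traced the term $-1/N$ in the mean cost of the random assignment problem to a Goldstone mode. We ask what becomes of this term when the lengths are independent exponentials with unequal rates. In the bipartite case, with finitely many classes of points and fixed positive doubly stochastic rates, we prove that the mean cost is still $\pi^2/6-1/N+o(1/N)$, whatever the rates. In the non bipartite case we break the symmetry by allowing links inside each side, at rate $2\kappa/N$ with $\kappa$ fixed. We prove that the correction becomes $-(1-D(\kappa))/N$, where $D$ is explicit, $D(0)=0$ and $D(+\infty)=1$. The same function describes how two weakly coupled assignment problems merge into one.
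\end{abstract}

\section{Introduction}

In the random assignment problem two sets A and B of $N$ points are joined by links of random lengths $l_{ij}$, and one looks for the perfect matching of least total length. Let $\Lm$ be the mean of this optimal length. For independent exponential lengths of rate 1, the replica prediction $\Lm\to\pi^2/6$ \cite{MP85} was proved in \cite{aldous}, and Parisi's conjecture \cite{parisi}
\begin{equation}\label{parisi}
\Lm=\sum_{k=1}^N\frac1{k^2}=\frac{\pi^2}{6}-\frac1N+o\Big(\frac1N\Big)
\end{equation}
was proved in \cite{LW,NPS}.

Parisi and Rati\'eville \cite{PR}, correcting \cite{MP87}, recovered the term $-1/N$ with replicas and gave it a definite origin. Their Hessian splits into two blocks $T^\varepsilon$, $\varepsilon=\pm1$. The non zero modes contribute nothing in total. What is left is the volume of an orbit of saddle-points, generated by a symmetry of the bipartite problem: a constant can be added to the potentials on A and subtracted from those on B.

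Suppose this explanation is taken at face value. Then the term $-1/N$ should survive deformations that keep the symmetry and the saddle-point, although they destroy the exact formula (\ref{parisi}). It should also be removed by a very weak breaking of the symmetry. Is it so, and how weak? We study two deformations, in which $\varepsilon$ becomes a real parameter. All lengths are independent and exponential.

\begin{itemize}
\item[(a)] The non bipartite case. Links between A and B have rate $1-\delta$, links inside A or inside B have rate $\delta$, and all perfect matchings of the $2N$ points are allowed. This is the assignment problem for $\delta=0$, and the simple matching problem for $\delta=1/2$.
\item[(b)] The bipartite case. The points of A (rows) and of B (columns) are divided into finitely many classes, in fixed positive proportions $\alpha_a$ and $\beta_b$. Links between classes $a$ and $b$ have rate $r_{ab}$, with
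\begin{equation}\label{ds}
\sum_b r_{ab}\beta_b=1,\qquad \sum_a\alpha_a r_{ab}=1 .
\end{equation}
\end{itemize}

Let $n(y)=y/(e^y-1)$. For $\kappa\ge0$ let $K_y$ and $K'_{-y}$ be independent Poisson variables of means $\kappa n(y)$ and $\kappa n(-y)$, and set
\begin{align}
D(\kappa)&=2\int_0^{\infty}\E\,(K_y-K'_{-y})_+\,dy\label{D}\\
&=2\sum_{k\ge1}k\int_0^\infty e^{-ky/2-\kappa y\coth(y/2)}\,
\mathrm I_k\Big(\frac{\kappa y}{\sinh(y/2)}\Big)dy,\nonumber
\end{align}
where $\mathrm I_k$ is the modified Bessel function. The second line is the usual formula for the law of a difference of Poisson variables.

\begin{theorem}\label{thA}
In case {\rm(a)}, if $N\delta/2\to\kappa\in[0,+\infty)$, then
\[
\Lm=\frac{\pi^2}{6}-\frac{1-D(\kappa)}{N}+o\Big(\frac1N\Big).
\]
Moreover $D(\kappa)\to0$ as $\kappa\to0$, and $D(\kappa)\to1$ as $\kappa\to+\infty$.
\end{theorem}

\begin{theorem}\label{thB}
{\rm(i)} In case {\rm(b)}, for any fixed rates $r_{ab}>0$ satisfying {\rm(\ref{ds})},
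\[
\Lm=\frac{\pi^2}{6}-\frac1N+o\Big(\frac1N\Big).
\]
{\rm(ii)} Take two classes of size $N/2$ on each side, with $r_{11}=r_{22}=2(1-\delta)$ and $r_{12}=r_{21}=2\delta$. If $N\delta/2\to\kappa\in[0,+\infty)$, then
\[
\Lm=\frac{\pi^2}{6}-\frac{2-D(\kappa)}{N}+o\Big(\frac1N\Big).
\]
\end{theorem}

It follows from (i) by rescaling that if $r$ is a direct sum of $c$ positive blocks, the correction is $-c/N$. Thus it counts the Goldstone modes and ignores the values of the rates. By Theorem \ref{thA} and part (ii), a large but bounded number of links is enough to remove nearly all the contribution of one mode.

The closest earlier results are the following. Formula (\ref{parisi}) extends to rate matrices of rank one \cite{BCR,W05}, but under (\ref{ds}) such a matrix is constant. For identically distributed lengths of other laws, the corrections were studied with replicas in \cite{CDMS}, and for uniform lengths a central limit theorem was proved in \cite{mordant}. On the complete graph the correction lies between $0$ and $O(\ln N/N)$ \cite{W08}. On dense random graphs the leading term is known \cite{FJ}. We know of no earlier determination of the $1/N$ term for doubly stochastic rates of higher rank, nor of the crossover. Scaling a symmetry breaking field as the inverse volume is a familiar idea in field theory \cite{GL}.

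Section \ref{nonbip} proves Theorem \ref{thA}, and section \ref{bip} proves Theorem \ref{thB}. No replicas are used. The technical lemmas are proved in the appendix. Throughout,
\[
F(x)=\frac1{1+e^x},\qquad G(x)=\ln(1+e^x),
\]
and $X$ is a logistic variable, $\PP(X>x)=F(x)=e^{-G(x)}$. Note that $G(x)=\E(x+X)_+=\int_{-x}^\infty F$, and that $G(X)$ is exponential of rate 1. The letters $c,C_0$ denote positive constants independent of $N$.

\section{Non bipartite case}\label{nonbip}

We begin with a deterministic fact. Given $N-1$ rows and $N$ columns, let $\sigma_j$ be the optimal matching of the rows to the columns other than $j$, and let $T_j$ be its length. Then
\begin{equation}\label{tight}
\sigma_j\ \text{sends each row $i$ to a column that minimizes}\ k\mapsto l_{ik}+T_k .
\end{equation}
Indeed, whenever $\sigma_j(i)=k$, draw an arc of length $l_{ik'}-l_{ik}$ from each column $k'$ to $k$. There is no negative cycle, and decomposing $\sigma_j\triangle\sigma_k$ into alternating components shows that $T_k-T_j$ is the distance from $j$ to $k$. The triangle inequality gives (\ref{tight}).

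Now multiply all lengths by $N(1-\delta)$, so that the A--B lengths have mean $N$. Let $C$ be the length of the optimal assignment $\pi$ that uses these links only. Let $C(I,J)$ be the optimum after deleting a set $I$ of rows and a set $J$ of columns, $|I|=|J|$. Put
\[
T^i_j=C(\{i\},\{j\}),\qquad Y^i_j=\frac1N\sum_kT^i_k-T^i_j,\qquad X_i=\min_j\,(l_{ij}-Y^i_j).
\]
Since $C=\min_j(l_{ij}+T^i_j)$, we have
\begin{equation}\label{dij}
d_{ij}:=C-T^i_j=X_i+Y^i_j .
\end{equation}

A theorem of Nair, Prabhakar and Sharma \cite{NPS} states that the successive gaps between the ordered values of $T^i_1,\dots,T^i_N$ are distributed as $NE_k/(k(N-k))$, $1\le k<N$, with $E_k$ independent exponentials of rate 1. As in \cite{mordant}, the $j$-th smallest of the numbers $-Y^i_\cdot$ is therefore
\[
\sum_{k<j}\frac{E_k}{N-k}-\sum_{k\ge j}\frac{E_k}{k}.
\]
Its mean is $\ln(j/(N+1-j))$ up to $O(1/j+1/(N+1-j))$, its variance is of the same order as this error, and its centered moments are bounded. Hence $Y^i_j$ has bounded moments of all orders, and the empirical law of $(Y^i_j)_j$ tends in probability to the logistic law, together with its moments.

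Given the rows other than $i$, we have
\begin{equation}\label{Xlaw}
\PP(X_i>t)=\exp\Big(-\frac1N\sum_j(t+Y^i_j)_+\Big)\le e^{-t_+},
\end{equation}
and $\pi(i)=j$ has conditional probability
\begin{equation}\label{qj}
q_j=\frac1N\int_{-Y^i_j}^\infty\PP(X_i>t)\,dt\le\frac{1+|Y^i_j|}{N}.
\end{equation}
In particular the occupied length $l_{i\pi(i)}=X_i+Y^i_{\pi(i)}$ has bounded moments of all orders.

The next lemma, proved in appendix \ref{appadd}, says that deleted points do not interact, provided that as many are deleted from each side.

\begin{lemma}\label{add}
Fix $n_0$. The family $C-C(I,J)$, indexed by $I,J\subset\{1,\dots,n_0\}$ with $|I|=|J|$, converges in law to $\sum_{i\in I}X_i^\infty+\sum_{j\in J}Y^\infty_j$, where all the $X^\infty_i,Y^\infty_j$ are independent and logistic.
\end{lemma}

Call {\sl rare} the links inside A or inside B. A perfect matching uses equally many rare links on the two sides. The gain that they allow is thus
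\[
\Gamma=\max\Big[C-C(I,J)-\sum_el_e\Big]\ge0,
\]
the maximum being over balanced sets of disjoint rare links $e$, with endpoints $I$ in A and $J$ in B.

We first bound $\Gamma$. Let $v_j=Y^N_j$ and $u_i=\min_j(l_{ij}-v_j)$. By (\ref{tight}), $u_i=l_{i\pi(i)}-v_{\pi(i)}$. So $C=\sum u_i+\sum v_j$, and $\frac1N\sum u_i^4+\frac1N\sum v_j^4$ has bounded mean. Also $C-C(I,J)\le\sum_Iu_i+\sum_Jv_j$. Writing $w_e$ for the sum of the potentials $u$ or $v$ at the ends of $e$, we get
\[
0\le\Gamma\le\sum_{e\ \rm used}(w_e-l_e)\le\Sigma:=\sum_{e\ \rm rare}(w_e-l_e)_+ .
\]
The rare lengths are independent of each other and of the potentials, and their densities are at most $C_0/N^2$. Hence $\Sigma$, and so $\Gamma$, is bounded in $L^2$. A used link satisfies $l_e\le w_e+\Sigma$. The probability that a rare link longer than $\ell$ is used is therefore at most
\[
\PP\Big(\Sigma>\frac\ell2\Big)+\frac{C_0}{N^2}\sum_e\E\Big(w_e-\frac\ell2\Big)_+,
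\]
which tends to 0 as $\ell\to\infty$, uniformly in $N$.

On each side, the rare lengths below $\ell$ converge to a Poisson process of intensity $\kappa$ on $[0,\ell]$. With probability tending to 1 these links are disjoint, and their positions are independent of the A--B lengths. By Lemma \ref{add}, each one offers in the limit a gain $X+X'-l_e$, with fresh logistic variables $X,X'$. Letting $\ell\to\infty$, the gains on the two sides become independent Poisson processes $\eta_1>\eta_2>\cdots$ and $\eta_1'>\eta'_2>\cdots$. The numbers $K_y$ and $K'_y$ of their points above $y$ have mean
\[
\kappa\,\E(X+X'-y)_+=\kappa\int F(x)F(y-x)\,dx=\kappa n(y).
\]
The best balanced choice pairs the gains in decreasing order. Thus, in law and in expectation,
\[
\Gamma\longrightarrow\sum_i(\eta_i+\eta'_i)_+=\int_{-\infty}^{\infty}\min(K_y,K'_{-y})\,dy .
\]
Using the symmetry $y\to-y$ and $\int_0^\infty n=\pi^2/6$, we find
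\begin{equation}\label{gain}
\E\Gamma\to\frac{\pi^2}{3}\kappa-D(\kappa).
\end{equation}
By (\ref{parisi}),
\[
\Lm=\frac{N\pi^2/6-1-\E\Gamma+o(1)}{N(1-\delta)} .
\]
The factor $1/(1-\delta)$ cancels the first term of (\ref{gain}), and we obtain the expansion of Theorem \ref{thA}. The limits of $D$ are computed in appendix \ref{appD}.

The variable $y$ is the Goldstone coordinate: it is the shift of the potentials that must balance the numbers of profitable links on the two sides.

\section{Bipartite case}\label{bip}

Part (ii) of Theorem \ref{thB} follows from the argument just given. After multiplication by $N(1-\delta)$ we have two independent assignment problems of size $N/2$, with lengths of mean $N/2$. Their total mean cost is $N\pi^2/6-2+o(1)$. The rare links are those of types $12$ and $21$. Each type has limiting intensity $\kappa$, and a perfect matching uses equally many of each. We apply Lemma \ref{add} and the potentials $u,v$ in each block, and (\ref{gain}) holds unchanged.

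We turn to part (i). Lengths are now multiplied by $N$, and we write $r_{aj}$ for $r_{ab}$ when column $j$ is in class $b$. The matrix $Q_{bb'}=\sum_a\alpha_ar_{ab}r_{ab'}$ defines a positive semidefinite Markov operator $f\mapsto\sum_{b'}Q_{bb'}\beta_{b'}f_{b'}$ on $L^2(\beta)$. Let $e_\nu$ be an orthonormal eigenbasis, with eigenvalues $\varepsilon_\nu^2$. Here $e_0=1$ and $\varepsilon_0=1$, and $\varepsilon^2_\nu<1$ for $\nu\ge1$ because all the entries are positive. For a vector $z$ with $\sum_az_a=0$, put
\[
\hat z_\nu=\sum_{a,b}z_ar_{ab}\beta_be_\nu(b).
\]

We prove slightly more than (i). If the column classes have sizes $N\beta_b$ and the row classes have sizes $N\alpha_a+z_a\sqrt N+o(\sqrt N)$, then
\begin{equation}\label{general}
N\Big(\Lm-\frac{\pi^2}6\Big)\to-1+\sum_{\nu\ge1}\hat z_\nu^2\sum_{k\ge1}\frac1{k(k^2-\varepsilon_\nu^2)} .
\end{equation}

\paragraph{Random row classes.}
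We first let each row draw its class independently, with probabilities $s_a$ such that $\sqrt N(s-\alpha)\to z$. The rows are then identically distributed, and the following lemma applies (appendix \ref{appsimplex}).

\begin{lemma}\label{simplex}
Let the rows be independent with a common density on $\mathbb R^N$, and let $T$ be computed from the first $N-1$ rows. Let $q_j$ be the conditional probability that the last row minimizes $l_j+T_j$ at $j$. Then $q$ is uniform on the simplex.
\end{lemma}

For $x\in\mathbb R^N$ let $G_a(t)=\frac1N\sum_jr_{aj}(t+x_j)_+$ and
\[
\Phi(x)=\E\min_j(l_j-x_j)=\sum_as_a\int\big(e^{-G_a(t)}-1_{t<0}\big)dt .
\]
This function is concave, and $\nabla\Phi(-T)=-q$. Given $T$, the mean length occupied by the last row is therefore $\Phi(-T)-q\cdot T=\max_x[\Phi(x)+q\cdot x]$.

Let now $X_1,\dots,X_N$ be independent logistic variables, $\xi_j=G(X_j)$, and $\bar\xi=\frac1N\sum\xi_j$. The vector $\xi/(N\bar\xi)$ is uniform on the simplex. Since the rows are exchangeable, we obtain the exact formula
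\begin{equation}\label{exact}
\Lm=\E\max_x\Psi(x),\qquad\Psi(x)=\Phi(x)+\sum_j\frac{\xi_j}{N\bar\xi}\,x_j .
\end{equation}

We expand around $x=\mathbf X=(X_1,\dots,X_N)$, and from now on $G_a$ is evaluated there unless otherwise stated. Define
\[
Hg(x)=\int_{-x}^\infty g(t)F(t)\,dt,
\]
\[
\theta_b(t)=\sqrt N\Big[1-\bar\xi-\sum_a(s_a-\alpha_a)r_{ab}+\sum_a\alpha_ar_{ab}\big(G_a(t)-G(t)\big)\Big].
\]
For functions of a class and a real variable, set $\langle f,\phi\rangle=\sum_b\beta_b\E f_b(X)\phi_b(X)$ and $\omega=\min(G,1)$. Finally let
\begin{align*}
(\cL\phi)_b(x)&=\sum_{b'}Q_{bb'}\beta_{b'}\,\E\big[G(\min(x,X))\,(\phi_b(x)-\phi_{b'}(X))\big],\\
B(f)&=\sup\big\{2\langle f,\phi\rangle-\langle\phi,\cL\phi\rangle:\ \langle\omega,\phi^2\rangle<\infty,\ \langle\omega,\phi\rangle=0\big\}.
\end{align*}
The following estimate is proved in appendix \ref{appexp}.

\begin{lemma}\label{expand}
$\displaystyle\E\max\Psi=\E\Psi(\mathbf X)+\frac1{2N}\,\E B(H\theta)+o\Big(\frac1N\Big)$.
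\end{lemma}

\paragraph{Diagonalization.}
The operator $H$ is self-adjoint and Hilbert--Schmidt on $L^2(F\,dx)$, whose scalar product we write $(\cdot,\cdot)$. Up to sign and scale it is the zero temperature operator of \cite[appendix A.1]{PR}. In the variable $v=F(-x)$ the measure is $dv/v$, and $Hv^k=(1-(1-v)^k)/k$. Hence the Jacobi polynomials $g_k=\sqrt{2k}\,vP^{(0,1)}_{k-1}(2v-1)$, $k\ge1$, form an orthonormal eigenbasis, with eigenvalues $\lambda_k=(-1)^{k-1}/k$. Put
\[
\Lambda_k(x)=\int_{-\infty}^xg_k,\qquad m_k=\E\Lambda_k(X)=\int g_kF,\qquad V_k=\Var\Lambda_k(X).
\]
Then $m_k=\lambda_kg_k(+\infty)$, so that $m_k^2=2/k$. Moreover
\begin{equation}\label{coef}
\int g_k(t)\,(t+x)_+F(t)\,dt=\lambda_k\Lambda_k(x).
\end{equation}

Since $Hg_k(-x)=\int_x^\infty g_kF$, we have
\[
\E\Lambda_k(X)^2=2\int g_k(x)Hg_k(-x)\,dx,\qquad m_k^2=2\int F(x)g_k(x)Hg_k(-x)\,dx .
\]
As $1-2F$ is odd, it follows that
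\begin{equation}\label{zero}
V_k-m_k^2=2\lambda_k\int(1-2F(x))\,g_k(x)g_k(-x)\,dx=0 .
\end{equation}
This is the identity $\langle k|\Delta^1+\Delta^2|k\rangle=0$ of \cite{PR}, where it serves to show that a forgotten term is harmless. Here it is the reason why the rates drop out.

We compare each term of Lemma \ref{expand} with its value in the homogeneous problem $r\equiv1$, built on the same $X_j$.

In $\Psi(\mathbf X)$ the linear part is the same in both problems. For the other part, independence gives
\[
N\,\E\big[e^{-(G_a-G)(t)}-1\big]\to\frac12\sum_b\beta_br_{ab}^2\,\Var(t+X)_+ .
\]
The left side is $O(\min(1,e^{t/4}))$ uniformly for large $N$, because $|(t+X)_+-G(t)|\le|X|+C_0$ and this variable has fourth moment $O(e^t)$ as $t\to-\infty$. So we may integrate against $F$. Now $\sum_{a,b}\alpha_a\beta_br_{ab}^2=\sum_{\nu\ge0}\varepsilon_\nu^2$, and $\int F(t)\Var(t+X)_+dt=\sum_k\lambda_k^2V_k$ by (\ref{coef}). Hence $N\E\Psi(\mathbf X)$ exceeds its homogeneous value by
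\begin{equation}\label{first}
\frac12\sum_{\nu\ge1}\sum_k\varepsilon_\nu^2\lambda_k^2V_k+o(1).
\end{equation}

For $B$, note that $\E G(\min(x,X))=G'(x)$ and $\E[G(\min(x,X))\phi(X)]=H^2(G'\phi)(x)$. Thus $\cL$ acts on the component along $e_\nu$ as $\phi\mapsto(1-\varepsilon_\nu^2H^2)(G'\phi)$, and $B$ is a sum over $\nu$. By (\ref{ds}), the component $\nu=0$ of $\theta$ is exactly that of the homogeneous problem. For $\nu\ge1$ the component is
\[
\theta_\nu(t)=\frac{\varepsilon_\nu^2}{\sqrt N}\sum_je_\nu(b_j)\big[(t+X_j)_+-G(t)\big]-\hat z_\nu+o(1),
\]
where $b_j$ is the class of $j$ and the $o(1)$ is a deterministic constant. It contributes $(H\theta_\nu,(1-\varepsilon_\nu^2H^2)^{-1}H\theta_\nu)$ to $B(H\theta)$. By (\ref{coef}), the mean of this contribution tends to
\begin{equation}\label{second}
\sum_k\frac{\varepsilon_\nu^4\lambda_k^4V_k+\hat z_\nu^2\lambda_k^2m_k^2}{1-\varepsilon_\nu^2\lambda_k^2}.
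\end{equation}
Collecting (\ref{parisi}), (\ref{first}) and (\ref{second}), we find for random row classes
\begin{equation}\label{R}
N\Big(\Lm-\frac{\pi^2}6\Big)\to R(z):=-1+\frac12\sum_{\nu\ge1}\sum_k\frac{\lambda_k^2\,(\varepsilon_\nu^2V_k+\hat z_\nu^2m_k^2)}{1-\varepsilon_\nu^2\lambda_k^2}.
\end{equation}

\paragraph{Fixed row classes.}
The fluctuations of the class sizes contribute to (\ref{R}) at the very order that we want, and must be removed. This is done with two lemmas, proved in appendices \ref{appconv} and \ref{apptauber}.

\begin{lemma}\label{convex}
Let the rows be independent and integrable. Among $n$ of them, let $k$ have one law and $n-k$ another, the laws of the remaining rows being fixed. Then the mean optimal length is a convex function of $k$.
\end{lemma}

\begin{lemma}\label{tauber}
Let $f_n$ be convex on $\{0,\dots,n\}$, and let $p_n=k_n/n\to p\in(0,1)$ with $k_n$ an integer. Suppose that for each real $y$,
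\[
\mathcal B_n(y):=\E f_n\big(\mathrm{Bin}(n,p_n+y/\sqrt n)\big)\to P(y),
\]
where $P$ is a polynomial of degree at most 2. Then $f_n(k_n)\to P(0)-\frac12p(1-p)P''$.
\end{lemma}

Consider model $i$, in which classes $1,\dots,i$ have the fixed integer sizes $Ns_1,\dots,Ns_i$, while the other rows draw their classes with probabilities proportional to $s_{i+1},s_{i+2},\dots$ Suppose that in model $i-1$ the quantity $N(\Lm-\pi^2/6)$ tends to a quadratic polynomial $R_{i-1}(z)$ whenever $\sqrt N(s-\alpha)\to z$. By (\ref{R}) this holds for model 0.

Model $i-1$ is a binomial mixture of models $i$, over the size of class $i$, and Lemma \ref{convex} gives convexity in that size. Apply Lemma \ref{tauber} along the line on which $s_i$ varies and the later $s_a$ compensate proportionally. Model $i$ then has a limit $R_i(z)$. It is $R_{i-1}(z)$ minus the mean of the quadratic part of $R$ at the Gaussian fluctuation of this binomial step.

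The successive steps generate the multinomial law, so their covariances add up to $\alpha_a\delta_{aa'}-\alpha_a\alpha_{a'}$. For this covariance, $\hat z_\nu$ has variance $\varepsilon_\nu^2$ when $\nu\ge1$. Once all the sizes are fixed, $\hat z_\nu^2$ has therefore been replaced by $\hat z_\nu^2-\varepsilon_\nu^2$ in (\ref{R}). The limit is
\[
-1+\frac12\sum_{\nu\ge1}\sum_k\frac{\lambda_k^2\,\big[\varepsilon_\nu^2(V_k-m_k^2)+\hat z_\nu^2m_k^2\big]}{1-\varepsilon_\nu^2\lambda_k^2}.
\]
With (\ref{zero}) and $m_k^2=2/k$, this is (\ref{general}). Taking $z=0$ completes the proof of Theorem \ref{thB}.

\section{Conclusion}

In the exponential models considered here, the term $-1/N$ behaves as its derivation in \cite{PR} suggests. A fixed positive doubly stochastic modulation of the rates leaves it unchanged, because each mode $\varepsilon_\nu\lambda_k$ cancels separately. A breaking of the symmetry of strength $1/N$ removes it, along the explicit curve $D$.

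Two regimes remain open. We have not treated $1/N\ll\delta\ll1$, although the limit $\kappa\to\infty$ in Theorem \ref{thB}(ii) agrees with part (i). Nor have we treated case (a) at fixed $\delta$. There, inserting $\varepsilon=2\delta-1$ in the replica formulas suggests the correction $\frac2N\sum_{p\ \rm odd}(1+\varepsilon^p)I_p/p$, with the integrals $I_p$ of \cite{PR}. This is only a prediction. It vanishes as $\delta\to0$, as Theorem \ref{thA} leads one to expect.

\bigskip
\begin{center}{\bf APPENDIX}\end{center}
\appendix

\section{Non bipartite case}

\subsection{Additivity of the cavity fields (Lemma \ref{add})}\label{appadd}

We use Aldous's asymptotic essential uniqueness theorem \cite{aldous}, in the following form. If assignments depending on the lengths have mean cost per row tending to $\pi^2/6$, then they differ from $\pi$ on $o(N)$ rows on average.

Fix $i$, and let $\sigma_j$ be the optimal matching without row $i$ and column $j$. The positions $j_1,j_2$ of the two smallest entries of row $i$ form a uniform pair, independent of the other rows. By (\ref{parisi}), both $\sigma_{j_1}\cup\{(i,j_1)\}$ and $\sigma_{j_2}\cup\{(i,j_2)\}$ have mean cost $N\pi^2/6+O(1)$. They therefore differ on $o(N)$ rows on average. By symmetry,
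\begin{equation}\label{agree}
\PP\big(\sigma_1(i')\ne\sigma_2(i')\big)\to0\qquad(i'\ne i).
\end{equation}

Let $l,l'$ be independent exponentials of rate 1 and let $f$ be Lipschitz. Hardy's inequality gives
\begin{align*}
\Var f(l)&=\E[(f(l)-f(l'))^2;\,l'<l]\le\E\int_0^l\Big(\int_t^lf'\Big)^2dt\\
&\le4\,\E\int_0^lt^2f'(t)^2dt=4\,\E[l^2f'(l)^2].
\end{align*}
This bound is scale invariant, and it tensorizes by the Efron--Stein inequality. Apply it to $T^i_1-T^i_2$ as a function of row $i'$. The mean conditional variance is at most
\[
4\,\E\big[l_{i'\sigma_1(i')}^2+l_{i'\sigma_2(i')}^2;\ \sigma_1(i')\ne\sigma_2(i')\big].
\]
This tends to 0, by (\ref{agree}) and the moment bounds on occupied lengths. Averaging over the second column, we see that resampling row $i'$ changes $Y^i_j$ into some $\tilde Y^i_j$ with $\|Y^i_j-\tilde Y^i_j\|_2\to0$. Using row $i$ as the new sample, we get in particular
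\begin{equation}\label{YY}
\|Y^i_j-Y^{i'}_j\|_2\to0 .
\end{equation}

Resampling row $i'$ also changes $X_i$ by $o(1)$ in $L^1$. Indeed $\E(\tilde X_i-X_i)_+\le\E\sum_jq_j|Y^i_j-\tilde Y^i_j|$, which tends to 0 by (\ref{qj}) and the Cauchy--Schwarz inequality. The negative part has the same mean.

Consequently the variables $X_{i'}$, with $i'\le n_0$ and $i'\ne i$, and the $Y^1_j$, with $j\le n_0$, are within $o(1)$ in probability of variables that do not involve row $i$. By (\ref{Xlaw}), the law of $X_i$ given the other rows tends to the logistic law. So $X_i$ is asymptotically logistic and independent of all these variables. The $Y^1_j$ are a sample without replacement from an asymptotically logistic population. With (\ref{dij}) and (\ref{YY}), this proves the lemma for $|I|=1$.

For larger sets, superpose the optimal matchings for $C$ and $C(\{i,i'\},\{j,j'\})$, and switch them along the alternating path that starts at $i$. This path ends at $j$ or $j'$, so
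\[
C-C(\{i,i'\},\{j,j'\})\le\max(d_{ij}+d_{i'j'},\ d_{ij'}+d_{i'j}).
\]
By (\ref{dij}) and (\ref{YY}), the right side is $d_{ij}+d_{i'j'}+o(1)$ in $L^1$. By (\ref{parisi}), the means of $d_{ij}$ and of the left side tend to 0. Hence the left side too is $d_{ij}+d_{i'j'}+o(1)$ in $L^1$.

In other words, deleting row $i'$ and column $j'$ changes $d_{ij}$ by $o(1)$ in $L^1$. The same holds in matrices of size $N-1,N-2,\dots,N-n_0$. Deleting $I$ and $J$ one pair at a time finishes the proof.

\subsection{Limits of $D$ (\ref{D})}\label{appD}

Clearly $0\le D(\kappa)\le2\kappa\int_0^\infty n$, which settles $\kappa\to0$.

The variable $\Delta=K_y-K'_{-y}$ has mean $-\kappa y$ and variance $\kappa y\coth(y/2)$. With $y=t\sqrt{2/\kappa}$,
\[
D(\kappa)=4\int_0^\infty\E\big(\Delta/\sqrt{2\kappa}\big)_+\,dt .
\]
As $\kappa\to\infty$, $\Delta/\sqrt{2\kappa}$ tends in law to $Z-t$, with $Z$ standard normal. Its second moment stays bounded for $t$ in compact sets. Moreover $\E e^{y\Delta/2}=e^{-\kappa y\tanh(y/4)}$, so the integrand is at most $t^{-1}e^{-ct}$ for $t,\kappa\ge1$. By dominated convergence,
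\[
D(\kappa)\to4\int_0^\infty\E(Z-t)_+dt=1 .
\]

\section{Bipartite case}

\subsection{The uniform law on the simplex (Lemma \ref{simplex})}\label{appsimplex}

The combinatorial step is a form of the bijection between subsets and lattice points in the theory of matching fields \cite{SZ,BZ,LS}. We include the proof.

Take $M=N-1+n$ rows. For a set $S$ of $N-1$ of them, compute $T(S)$, and let each other row choose the column that minimizes $l_j+T_j(S)$. Let $\mathbf n(S)\in\mathbb Z_{\ge0}^N$ count the choices.

By (\ref{tight}), these choices together with $\sigma_j$ form a cheapest allocation of the $M$ rows with column loads $\mathbf n(S)+\mathbf 1-\mathbf 1_{\{j\}}$. That allocation is almost surely unique, so it is determined by $\mathbf n(S)$ and $j$. The rows of $S$ are exactly those whose column depends on $j$, since $\sigma_j(i)=k$ implies $\sigma_k(i)\ne k$. Hence $S\mapsto\mathbf n(S)$ is injective.

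There are $\binom M{N-1}$ sets $S$, and as many vectors $\mathbf n$ of sum $n$. So the map is a bijection, and by exchangeability
\[
\frac{n!}{\prod_j n_j!}\,\E\prod_jq_j^{n_j}=\PP(\mathbf n(S)=\mathbf n)=\binom M{N-1}^{-1}.
\]
These are the moments of the uniform law on the simplex.

\subsection{Expansion of the maximum (Lemma \ref{expand})}\label{appexp}

For $f,h\in\mathbb R^N$ write $\langle f,h\rangle_N=\frac1N\sum f_jh_j$. Put $\omega_j=\min(\xi_j,1)$ and
\[
W=\max_a\sup_t|G_a(t)-G(t)|+|\bar\xi-1|+|s-\alpha| .
\]
The first term is at most $C_0\sum_b\int|F_b-F|$, where $F_b$ is the empirical tail of the $X_j$ in class $b$. For $p\ge2$ we have $\|F_b-F\|_p\le C_pN^{-1/2}(F(1-F))^{1/p}$ pointwise. So $\sqrt NW$ has bounded moments of all orders.

We work on the event that $W\le N^{-1/3}$, $\max\xi_j\le\ln^2N$ and $\langle\omega,1\rangle_N\ge1/4$. Its complement has probability smaller than any power of $1/N$. It can be neglected, since $0\le\max\Psi-\Psi(\mathbf X)\le C_0(N+\max|X_j|)$.

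\paragraph{Gradient and Hessian.}
The function $\Psi$ is invariant under adding a constant to $x$. Its gradient at $\mathbf X$ is $\gamma/N$, where
\begin{align}
\gamma_j&=\int_{-X_j}^\infty F(t)\Big[\frac1{\bar\xi}-\sum_as_ar_{aj}e^{-(G_a-G)(t)}\Big]dt\nonumber\\
&=\frac{H\theta_{b_j}(X_j)}{\sqrt N}+O(W^2\xi_j).\label{grad}
\end{align}
In particular $\langle\gamma,1\rangle_N=0$ and $|\gamma_j|\le C_0W\xi_j$. At any point $x$, the Hessian form is $-N^{-2}\sum_{j<k}c_{jk}(x)(h_j-h_k)^2$, with
\[
c_{jk}(x)=\sum_as_ar_{aj}r_{ak}\int_{-\min(x_j,x_k)}^\infty e^{-G_a(t)}dt
\]
and $G_a$ evaluated at $x$. By (\ref{ds}), $G_a$ is 1-Lipschitz in $t$, and also in $x$ for the supremum norm. Therefore
\begin{equation}\label{cond}
c_{jk}(\mathbf X+u)=e^{O(W+\|u\|_\infty)}\,Q_{b_jb_k}\min(\xi_j,\xi_k).
\end{equation}

Let $(\cL_Nh)_j=\frac1N\sum_kQ_{b_jb_k}\min(\xi_j,\xi_k)(h_j-h_k)$ and $\cE_N(h)=\langle h,\cL_Nh\rangle_N$. Put
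\[
B_N(f)=\sup\{2\langle f,h\rangle_N-\cE_N(h):\langle\omega,h\rangle_N=0\}.
\]
Since $\min(\xi_j,\xi_k)\ge\omega_j\omega_k$, we have $\cE_N(h)\ge c\langle\omega,h^2\rangle_N$ under the constraint. Thus $\sqrt{B_N}$ is a seminorm and
\begin{equation}\label{poinc}
B_N(f)\le C_0\langle f^2/\omega,1\rangle_N .
\end{equation}

\paragraph{Location of the maximum.}
Let $\cL'$ be an operator of the same form as $\cL_N$, with weights at least $c\,\omega_j\omega_k$. Suppose that $(\cL'u)_j\le\gamma_j$ at an index where $u$ is largest, and $(\cL'u)_j\ge\gamma_j$ at one where it is smallest. At both indices $c\,\omega_j\langle\omega,1\rangle_N|u_j-\bar u|\le|\gamma_j|$, where $\bar u$ is the $\omega$-weighted mean. Hence
\begin{equation}\label{osc}
\max u-\min u\le C_0W\ln^2N=o(1).
\end{equation}

This applies to a solution of $\cL_Nu=\gamma$. It also applies to a non constant maximizer of $\Psi(\mathbf X+u)$ on the cube $[-1,1]^N$. Indeed $N\nabla\Psi(\mathbf X+u)=\gamma-\cL'u$, where $\cL'$ has the weights (\ref{cond}) averaged along the segment, and optimality gives the two inequalities.

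After subtracting a constant, any maximizer on the cube thus has norm $o(1)$. By concavity it is a global maximizer. Taylor's formula and (\ref{cond}), used at this point and at the solution of $\cL_Nu=\gamma$, give matching upper and lower bounds:
\[
\max\Psi-\Psi(\mathbf X)=\big(\tfrac12+o(1)\big)B_N(\gamma),
\]
with a deterministic bound on the $o(1)$.

By (\ref{poinc}), $NB_N(\gamma)\le C_0NW^2\langle(1+\xi)^2,1\rangle_N$ is uniformly integrable. So is $B(H\theta)\le C_0NW^2$. By (\ref{grad}) and (\ref{poinc}), it remains to prove that $B_N(H\theta)-B(H\theta)\to0$ in probability. Here functions are evaluated at the points $(b_j,X_j)$.

\paragraph{Convergence of the quadratic form.}
First let $\phi$ be a fixed bounded function. Given $X_j$, the variable $(\cL_N\phi-\cL\phi)_j$ has mean square $O(\omega_j^2/N)$. By (\ref{poinc}), $B_N(\cL_N\phi-\cL\phi)\to0$. Also $B_N(\cL_N\phi)=\cE_N(\phi)\to\langle\phi,\cL\phi\rangle=B(\cL\phi)$. Hence $B_N(f)\to B(f)$ in probability when $f=\cL\phi$.

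The form $\langle\phi,\cL\phi\rangle$ is equivalent to $\langle\omega,\phi^2\rangle$ on $\langle\omega,\phi\rangle=0$. So these $f$ are dense among functions of mean zero, for the norm $\langle f^2/\omega,1\rangle^{1/2}$. Both $B_N$ and $B$ ignore multiples of $\omega$. By (\ref{poinc}) and the law of large numbers, the convergence extends to every fixed $f$ of finite norm.

Finally, regard the components of $\theta$ as elements of $L^2(F(t)\,dt/(1+t^2))$. By the central limit theorem in this Hilbert space, $\theta$ is tight. We have $|H\theta_b(x)|^2\le\|\theta_b\|^2\varrho(x)$, with $\varrho(x)=\int_{-x}^\infty(1+t^2)F(t)\,dt$, and $\langle\varrho/\omega,1\rangle<\infty$. By (\ref{poinc}), the seminorms $\theta\mapsto\sqrt{B_N(H\theta)}$ have Lipschitz constants bounded in probability. Covering a compact set by finitely many small balls now gives $B_N(H\theta)-B(H\theta)\to0$ in probability.

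\subsection{Convexity in the number of rows (Lemma \ref{convex})}\label{appconv}

Fix $N-2$ rows, and let $C(l,l')$ be the optimum with two more rows $l,l'$. Given four rows, not necessarily distinct, superpose optimal assignments for $(l_1,l_2)$ and $(l_3,l_4)$. The alternating path from $l_1$ ends at $l_3$ or $l_4$. Switching along it gives the exchange inequality of valuated matroids \cite{DW},
\[
C(l_1,l_2)+C(l_3,l_4)\ge\min\big(C(l_1,l_3)+C(l_2,l_4),\ C(l_1,l_4)+C(l_2,l_3)\big).
\]

Hence $\rho(l,l')=C(l,l)+C(l',l')-2C(l,l')$ is a pseudometric that satisfies the four-point condition. By Buneman's theorem \cite{buneman}, its restriction to a finite set is the path metric of a weighted tree. It is therefore a nonnegative combination of cut metrics, so that $\sum c_ic_j\rho(l_i,l_j)\le0$ whenever $\sum c_i=0$. Equivalently, $\sum c_ic_jC(l_i,l_j)\ge0$.

Apply this to the difference of two empirical measures, and let the sample size grow. For independent rows $l,\tilde l$ of the first law and $l',\tilde l'$ of the second, we get
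\[
\E C(l,\tilde l)+\E C(l',\tilde l')\ge2\,\E C(l,l').
\]
Averaging over the other rows proves the lemma.

\subsection{Removal of the binomial fluctuations (Lemma \ref{tauber})}\label{apptauber}

Let $v=p(1-p)$, $u_k=(k-k_n)/\sqrt n$, and $\Delta_k=f_n(k+1)-2f_n(k)+f_n(k-1)\ge0$. Put $\pi_k=(n-1)\PP(\mathrm{Bin}(n-2,p_n)=k-1)$, and let $\tau_n$ be the measure with mass $\Delta_k\pi_k$ at $u_k$, for $0<k<n$. Differentiating the Bernstein polynomial gives
\[
\mathcal B_n''(y)=e^{-y^2/(2v)+o(1)}\int e^{(y/v+o(1))u}\,\tau_n(du),
\]
where the $o(1)$ do not depend on $u$ and are locally uniform in $y$.

The $\mathcal B_n$ are convex and converge, so their derivatives converge. Thus $\int_I\mathcal B_n''\to P''|I|$ for every bounded interval $I$. The Laplace transforms of the $\tau_n$ are nonnegative and convex, so they are bounded on compact sets. Along any subsequence, $\tau_n$ therefore has a further subsequence converging with all exponential moments. Every limit has Laplace transform $t\mapsto P''e^{vt^2/2}$. Hence $\tau_n\to P''\varphi(u)\,du$, where $\varphi$ is the density of a centered normal variable $U$ of variance $v$.

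Let $S\sim\mathrm{Bin}(n,p_n)$. Put $a_k=\E(S-k)_+$ for $k\ge k_n$, and $a_k=\E(k-S)_+$ for $k<k_n$. Then
\[
\mathcal B_n(0)-f_n(k_n)=\sum_k\Delta_ka_k=\sum_k\frac{a_k}{\pi_k}\,\tau_n(\{u_k\}).
\]
Log-concavity of the binomial law gives $a_k\le a_{k_n}\PP(S=k)/\PP(S=k_n)\le C_0n\PP(S=k)$. Thus
\[
\frac{a_k}{\pi_k}=O\Big(\frac{n^2}{k(n-k)}\Big)=O(1+u_k^2).
\]
By the local limit theorem, $a_k/\pi_k\to\E(U-|u|)_+/\varphi(u)$ when $u_k\to u$. We conclude that
\[
\mathcal B_n(0)-f_n(k_n)\to P''\int\E(U-|u|)_+\,du=\frac v2P'' .
\]

\end{document}
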